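# A Statistical-Query Characterization of Learning from Noisy Chain-of-Thought: Reliable Rules or Error-Aware Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Clean Chain-of-Thought (CoT) demonstrations reduce learning a long computation to learning a single step. We determine when this reduction survives noise in the demonstrated steps. We study deterministic chains of binary steps that apply unknown rules from a class $\mathcal H$ through a known wiring. The question is recorded exactly, and each step is recorded through a fixed, known, informative memoryless channel. The learner must handle every wiring and every question distribution with polynomial statistical-query complexity.

We prove, with no complexity assumption, that this is possible if and only if $\mathcal H$ is learnable and, for each value $b\in\{0,1\}$, either some channel output certifies $b$ or $\mathcal H$ is reliably learnable on side $b$. Under random flips, chains of arbitrary length are therefore learnable exactly when ORs and ANDs of rules are learnable with no CoT at all. Our learner runs in polynomial time when its single-rule subroutines do. The lower bound also extends beyond statistical queries: polynomial-size circuits that learn chains of conjunctions under flips would yield polynomial-size circuits that learn DNF formulas.

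## 1 Introduction

Few-shot CoT prompting supplies a model with worked solutions as well as answers [1]. Cui et al. [2] asked what happens when these solutions are imperfect. They studied a two-step regression problem solved by one linear attention layer. They found that it helps to keep the original input in view (Coherent CoT), and that noise in the intermediate step hurts more than noise in the final answer. Their experiments further showed that demonstrations which exhibit and explain errors can improve accuracy.

However, their analysis concerns one architecture and one intermediate step. It leaves open whether the sensitivity belongs to the model or to the learning problem, which tasks suffer from it, and what an annotation of errors must provide to remove it.

The real difficulty appears in long chains. With clean demonstrations, each step can be learned separately and the errors add up. With noisy demonstrations, the recorded inputs of a step are corrupted. A coherent learner can recompute them from the question, but its own earlier mistakes then act as nonrandom noise. If each step merely doubles the mass of these mistakes, the cost of learning is exponential in the length.

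Our **first contribution** decides when this can be avoided, for every class of binary rules and every informative memoryless channel (Theorem 3.1). We work in the statistical-query (SQ) model, in the worst case over known wirings and question distributions. There are exactly two remedies, and they can be combined. For each value $b$, either the demonstrations sometimes certify that a step equals $b$, or the rules are reliably learnable on side $b$ in the sense of Kalai, Kanade and Mansour [3].

Our **second contribution** identifies what a trace with random, unmarked flips is worth. For polynomial SQ learnability, it is equivalent to seeing one step per demonstration. It reduces every chain to ORs and ANDs of rules, and no further (Theorem 3.2). The obstruction already occurs for conjunctions, and it has a counterpart for all polynomial-size learners (Proposition 3.1 and Theorem 3.3).

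Our **third contribution** is a learner for all the positive cases. It uses reliable learning to make the new undetected mistakes at each step much rarer than the level of undetected mistakes that the step can tolerate.

## 2 Related Works

**Theories of CoT Learning.** Learning from intermediate values goes back to Rivest and Sloan [4], whose gate-by-gate learner also abstains to control errors. Malach [5] and Joshi et al. [6] showed that clean CoT makes powerful autoregressive classes efficiently learnable. Recent work proves hardness when correct traces come from several generators [7], and studies stochastic generators [8]. In these models the learner sees the prefix from which each step was computed. Following [2], we corrupt that prefix after the computation.

**Noise Tolerance and Reliable Learning.** Kearns [9] introduced statistical queries as a general way to tolerate random label noise. Reliable learning was introduced in [3], where reliable learning of conjunctions is shown to imply learning DNF. The easy implication (c)$\Rightarrow$(d) of Theorem 3.2 follows that idea. Kalai and Kanade [10] proved that reliable learning is equivalent to selective learning under arbitrary covariate shift. To our knowledge, it has not previously been connected to random noise in intermediate steps.

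**Population Recovery and Hiding.** Estimating the probability of a string takes polynomially many samples under erasures [11, 12], but superpolynomially many under flips [12]. We use the smoothed estimator of [12] to exploit certificates. The lower bound for flips does not settle our problem, since many classes of chains remain learnable under flips. Our construction uses interpolation at square nodes, as in Špalek's dual polynomial for OR [13], and additive secret sharing, as in private circuits [14]. Its compensation step is inspired by causal erasure compensation [15].

## 3 Theoretical Results

Section 3.1 gives the setup, Section 3.2 states the characterization, and Section 3.3 develops its consequences for unmarked errors.

### 3.1 Model Setup

**Data generation process.** A rule class $\mathcal H=(\mathcal H_d)_{d\ge1}$ consists of nonempty sets of functions from $\mathcal X=\{0,1\}^d$ to $\{0,1\}$.

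**Assumption 3.1 (Data Generation Process).** There are unknown rules $h_1,\dots,h_K\in\mathcal H_d$ and a known *wiring* $\varphi_t:\{0,1\}^n\times\{0,1\}^{t-1}\to[K]\times\mathcal X$, for $t\le T$.

- The question $x\in\{0,1\}^n$ is drawn from an arbitrary unknown distribution.
- Step $t$ is $z_t=h_\iota(u)$, where $(\iota,u)=\varphi_t(x,z_{<t})$. The answer is $y=z_T$.
- A demonstration is $(x,o_1,\dots,o_T)$. Given $x$, the records $o_t\sim W_{z_t}$ are independent.

The *channel* $W=(W_0,W_1)$ is a fixed, known pair of distinct distributions on a finite alphabet, with rational probabilities. The size of the problem is $S=ndKT$.

The wiring plays the role of a fixed attention mechanism: it decides which rule to apply to which argument.

**Definition 3.1 (Certificates).** A symbol $o$ *certifies* $b$ if $W_b(o)>0=W_{1-b}(o)$. The channel certifies $b$ if some symbol does.

Random flips certify neither value. A channel that sometimes turns 1 into 0, but never the reverse, certifies only 1.

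**Learners.** An SQ algorithm of *complexity* $Q$ is a randomized algorithm that adaptively asks for the expectations of at most $Q$ functions with values in $[-1,1]$. Each answer may have an arbitrary error of at most $1/Q$. The algorithm is *efficient* if it runs in polynomial time, with its queries, its output and the wiring given as circuits. Answering the queries by sample averages then gives an ordinary polynomial-time learner.

**Definition 3.2 (Learnability).** The pair $(\mathcal H,W)$ is *learnable* if an SQ algorithm of complexity $\mathrm{poly}(S,1/\varepsilon)$ has the following guarantee for every wiring, all rules and every question distribution. From queries to the law of a demonstration, it outputs, with probability at least $1-\varepsilon$, a predictor of $y$ from $x$ with error at most $\varepsilon$. The class $\mathcal H$ is *learnable* if the same holds for clean examples $(u,h(u))$ of one rule.

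**Definition 3.3 (Reliable learning, after [3]).** The class $\mathcal H$ is *$b$-reliable* if an SQ algorithm of complexity $\mathrm{poly}(d,1/\varepsilon)$ has the following guarantee. Let $P$ be any law of $(u,z)\in\mathcal X\times\{0,1\}$, and let $h\in\mathcal H_d$ satisfy $P(h(u)=b,\,z\ne b)=0$. With probability at least $1-\varepsilon$, the output $g$ satisfies
$$P(g(u)=b,\,z\ne b)\le\varepsilon,\qquad P(g(u)\ne b,\,z=b)\le P(h(u)\ne b,\,z=b)+\varepsilon .$$

Thus the learner competes with a rule that is never wrong when it outputs $b$, but may explain only some occurrences of $b$. Reliability on either side implies learnability.

### 3.2 Reliable Rules vs Certified Steps

**Theorem 3.1.** *Under Assumption 3.1, $(\mathcal H,W)$ is learnable if and only if $\mathcal H$ is learnable and, for each $b\in\{0,1\}$,*
$$W\text{ certifies }b\qquad\text{or}\qquad\mathcal H\text{ is }b\text{-reliable}.$$
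*When these conditions hold, the learner predicts the entire chain with error at most $\varepsilon$. It is efficient if the learners for $\mathcal H$ in the conditions are efficient.*

The proof is in Appendices A.2 and A.3. The degree of the polynomial may depend on $\mathcal H$ and $W$.

**Insights from the theory.** A learner can miss a 1 or miss a 0, and each kind of mistake needs its own remedy. Certificates allow it to remove the affected questions from later estimates. Reliability allows it to set aside a small, recognizable set of questions that contains nearly all the new mistakes. The necessity direction shows that no other use of the noisy trace can replace these remedies in the SQ model.

**Remark 3.1.** If only the final answer is noisy, learnability of $\mathcal H$ suffices. Clean steps certify both values, and our learner never uses certificates for the last step. The additional requirement in Theorem 3.1 is therefore caused entirely by intermediate noise.

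### 3.3 Sensitivity against Unmarked Errors

**Theorem 3.2.** *Fix $\eta\in(0,1/2)$. For the chains of Assumption 3.1 and polynomial SQ complexity, the following are equivalent.*

- *(a) Chains over $\mathcal H$ are learnable when each recorded step is flipped with probability $\eta$.*
- *(b) Chains over $\mathcal H$ are learnable from examples $(x,t,z_t)$, where $t$ is uniform in $[T]$ and independent of $x$.*
- *(c) $\mathcal H$ is both 0-reliable and 1-reliable.*
- *(d) The functions $\bigvee_{i\le N}h_i(u_i)$ and $\bigwedge_{i\le N}h_i(u_i)$, with $h_i\in\mathcal H_d$, are learnable from clean answers alone, under every distribution of $(u_1,\dots,u_N)$, with complexity $\mathrm{poly}(d,N,1/\varepsilon)$.*

The proof is in Appendix A.4. The next proposition, proved in Appendix A.5, shows that familiar classes behave in different ways.

**Proposition 3.1.** *Under Assumption 3.1, the following table gives exactly the channels for which $(\mathcal H,W)$ is learnable. Every positive case has an efficient learner.*

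| Rule class | Channels |
|---|---|
| Unions of at most $d$ intervals of $d$-bit integers | All |
| Monotone conjunctions | Those that certify 1 |
| Halfspaces | Those that certify both 0 and 1 |

The lower bound is not confined to statistical queries. A *polynomial-size in-context learner* provides, for each wiring, a Boolean circuit of size polynomial in $S$ and in the circuit size of the wiring. The circuit reads independent demonstrations and a fresh question. For all rules and question distributions, it answers correctly with probability at least $3/4$. This covers pretrained transformers of polynomial size, precision and generation length.

**Theorem 3.3.** *Under Assumption 3.1, suppose that $W$ does not certify 1 and that $(\mathcal H,W)$ has a polynomial-size in-context learner. Then the ORs in Theorem 3.2(d) are PAC learnable by nonuniform polynomial-size circuits. In particular, if $\mathcal H$ is the class of conjunctions, then so are DNF formulas.*

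The proof is in Appendix A.6.

**Insights from the theory.** A clean trace allows the learner to consider one rule at a time. After random flips, it must in effect learn an OR of rules without being told which rule fired, and likewise an AND. Once it can do so, arbitrarily long chains cost only polynomially more.

## 4 Learning through Coherent Rollouts and Error-Aware Demonstrations

### 4.1 Methodology

The learner is coherent: it computes its own steps $\hat z_1(x),\hat z_2(x),\dots$ from the question. At step $t$ it forms $(\iota,u)=\varphi_t(x,\hat z_{<t})$ and treats each index $\iota$ separately.

1. **Cover.** For each uncertified value $b$, use the reliable learner to find a set $G^b$ that contains most arguments where the rule correctly gives $b$, and few where the true step is not $b$.
2. **Repeat on the remainder.** Rescale the uncovered examples of value $b$ to unit mass, and enlarge $G^b$ in the same way. Do this logarithmically many times.
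3. **Predict and discard.** Predict using these sets, and discard questions that fall in both. If both values are certified, use an ordinary learner instead.
4. **Filter.** Use certificates to remove from later queries the questions on which a certified value was missed.

The second stage prevents compounding. Suppose that earlier undetected mistakes have mass at most $p$. One repetition at accuracy $\alpha$ reduces the mass $e$ of new misses to at most $\alpha(e+p)$. The repetitions therefore reach $e=O(\alpha p)$. The discarded mass can be much larger than $p$, but it does not corrupt later steps.

### 4.2 What an Annotation Must Provide

Suppose that steps are flipped with probability $\eta\in(0,1/2)$, and that an annotator marks each wrong step independently with a fixed probability in $(0,1)$. If correct steps are never marked, a marked 0 certifies 1 and a marked 1 certifies 0. Theorem 3.1 then makes every learnable class learnable in chains.

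If correct steps are also marked with a fixed probability in $(0,1)$, however small, no symbol is a certificate. The learnable classes are then exactly those that were learnable without annotations. In this model, an annotator may overlook most errors, but its marks enlarge the family of learnable classes only if they are sound.

## 5 Conclusion

This paper characterizes polynomial SQ learnability from noisy CoT for binary deterministic steps, clean questions, known wirings and known memoryless channels. Each step value must be protected by a certificate or by reliable learning. For unrestricted polynomial-size learners we prove a necessary condition, but not an equivalence. The lower bounds are worst-case over wirings and question distributions, so a particular wiring may be easier.

## Appendix A: Proofs

### A.1 Preliminaries

We write $\|\cdot\|$ for the $L^1$ norm of a signed measure. If a sub-probability measure has mass at least $w$, queries with error $\tau w/4$ simulate queries to its normalization with error $\tau\le1$. Subroutines are cut off at their resource bounds when their promises fail.

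Complementing all step values in the rules, wiring and channel exchanges $b=0$ and $b=1$. We therefore state the lemmas for $b=1$.

A *$q$-instance* is a triple $(h,D_0,D_1)$, where $h\in\mathcal H_d$ and $D_0,D_1$ are distributions on $\mathcal X$ with
$$D_0(h=1)=0,\qquad D_1(h=1)\ge q .$$
A *detector* of complexity $Q$ has SQ access to $D_0$ and $D_1$. On every $q$-instance it outputs, with probability at least $1/Q$, a function $F:\mathcal X\to[-1,1]$ whose *gap* $|\mathbb E_{D_1}F-\mathbb E_{D_0}F|$ is at least $1/Q$.

**Lemma A.1.** *The following are equivalent, and the implications preserve efficiency.*

1. *$\mathcal H$ is 1-reliable.*
2. *There are detectors of complexity $\mathrm{poly}(d,1/q)$.*
3. *There is a covering algorithm of complexity $Q_\alpha=\mathrm{poly}(d,1/\alpha)$ with the following guarantee. For all $D_0,D_1$ and every $h\in\mathcal H_d$ with $D_0(h=1)=0$, it outputs, with probability at least $1-\alpha$, a set $G$ with $D_0(G)\le\alpha$ and $D_1(\{h=1\}\setminus G)\le\alpha$.*

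*Proof.* (1)$\Rightarrow$(2). Run the reliable learner with $\varepsilon=q/8$, a uniform label $z$, and $u\sim D_z$. Its output has gap at least $q/2$.

(3)$\Rightarrow$(1). Estimate the label probabilities within $\varepsilon/4$. If one estimate is at most $3\varepsilon/4$, output the other label as a constant. Otherwise, cover with $D_b=P(\cdot\mid z=b)$ and $\alpha=\varepsilon$, and output $\mathbf 1_G$.

(2)$\Rightarrow$(3). We use a boosting argument of the kind in [16]. Let $q=\alpha^2/4$, let $Q$ be the detector's complexity, and put $\gamma=q/(8Q)$. Maintain $s:\mathcal X\to[0,1]$, initially zero, and define
$$m_0=sD_0,\qquad m_1=(1-s)D_1,\qquad \Delta(F)=\int F\,dm_1-\int F\,dm_0 .$$
Suppose that $|F|\le1$ and $\Delta(F)\ge\gamma$. Replacing $s$ by $s+\gamma F/2$ and clipping to $[0,1]$ decreases $\mathbb E_{D_0}s^2+\mathbb E_{D_1}(1-s)^2$ by at least $\gamma^2/2$. Hence there are at most $2/\gamma^2$ such updates.

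In each round, the candidates are the constant 1, the indicator of $G=\{s>1-\alpha/4\}$, and the outputs of $O(Q\log(1/(\alpha\gamma)))$ runs of the detector on the normalizations of $m_0,m_1$. Estimate $\Delta$ within $\gamma$ for each candidate. If an estimate exceeds $2\gamma$ in absolute value, update with the corresponding sign. Otherwise output $G$. At termination, all candidates satisfy $|\Delta|\le3\gamma$.

Consider a round with $m_1(h=1)\ge q$ and $|\Delta(1)|\le3\gamma$. Both measures have mass at least $q/2$, and their normalizations form a $q$-instance. A successful detector run gives $|\Delta(F)|\ge q/Q-3\gamma=5\gamma$, so the algorithm continues. By a union bound, with probability at least $1-\alpha$ it terminates with $m_1(h=1)<q$. Then
$$D_1(\{h=1\}\setminus G)\le 4q/\alpha=\alpha,$$
and
$$(1-\alpha/4)D_0(G)\le m_0(G)\le m_1(G)+3\gamma\le\alpha/2,$$
which gives $D_0(G)\le\alpha$. ∎

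### A.2 Proof of Theorem 3.1: Sufficiency

We first analyze repeated covering and the filter, and then combine them along the chain.

**Lemma A.2.** *Let $\mathcal H$ be 1-reliable, $0<\alpha\le1/2$, $0<p\le\alpha/(4Q_\alpha)$ and $I=\lceil\log_2(1/p)\rceil+1$. Let $M$ be a sub-probability measure on pairs $(u,z)$ with $M(h(u)\ne z)\le p$ for some $h\in\mathcal H_d$. An SQ algorithm of complexity $\mathrm{poly}(d,1/p)$ outputs, with probability at least $1-I\alpha$, a set $G$ with*
$$M(u\in G,\ z=0)\le(I+1)\alpha,\qquad M(u\notin G,\ h(u)=z=1)\le3\alpha p .$$

*Proof.* Estimate $M(z=0)$ within $\alpha/2$. If the estimate is at most $3\alpha/2$, output $G=\mathcal X$. Otherwise $M(z=0)\ge\alpha$.

Let $D_0$ be the law of $u$ given $z=h(u)=0$. Its $L^1$ distance from the law of $u$ given $z=0$ is at most $2p/\alpha\le1/(2Q_\alpha)$. We can therefore answer the covering algorithm's queries to $D_0$.

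Start with $G=\emptyset$ and repeat the following at most $I$ times. Estimate $w=M(u\notin G,\,z=1)$ within $\alpha p/2$. If the estimate is at most $3\alpha p/2$, stop; the second conclusion then holds. Otherwise $w\ge\alpha p$. Run the covering algorithm with $D_1$ equal to the law of $u$ given $u\notin G$ and $z=1$, and add its output to $G$.

Write $e=M(u\notin G,\,h(u)=z=1)$. Since $w\le e+p$, a successful round replaces $e$ by at most $\alpha(e+p)$. After $I$ rounds,
$$e\le\alpha^I+\frac{\alpha p}{1-\alpha}\le3\alpha p .$$
Finally, $D_0(G)\le I\alpha$, so $M(u\in G,\,z=0)\le I\alpha+p\le(I+1)\alpha$. ∎

**Lemma A.3 (smoothed estimator [12]).** *For $\rho\in(0,1]$ and $\delta\in(0,1)$, there is an explicit function $\psi$ with $\psi(0)=1$, $|\psi|\le\delta^{-2/\rho}$, and $|\mathbb E\,\psi(\mathrm{Bin}(j,\rho))|\le\delta$ for all $j\ge1$.*

*Proof.* Let $X$ be Poisson with mean $\xi=2\ln(1/\delta)$, and set $\psi(i)=(1-1/\rho)^i\Pr(X\ge i)$. Then $|\psi(i)|\le\mathbb E\rho^{-X}\le e^{\xi/\rho}$. Moreover,
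$$\mathbb E\,\psi(\mathrm{Bin}(j,\rho))=(1-\rho)^j\,\mathbb E\Big[(-1)^X\binom{j-1}{X}\Big]=(1-\rho)^je^{-\xi}L_{j-1}(\xi),$$
where $L_{j-1}$ is the Laguerre polynomial. The classical bound $|L_{j-1}(\xi)|\le e^{\xi/2}$ for $\xi\ge0$ [17] completes the proof. ∎

**The learner.** Let $\mathcal C$ be the set of certified values. Let $Q_\alpha\ge1$ bound the complexities of the single-rule subroutines, and put $p=\alpha/(4Q_\alpha)$. Since $I=O(\log(d/\alpha))$, taking $\alpha$ to be a small constant multiple of $(\varepsilon/(dKT))^2$ ensures
$$KT(I+1)\alpha\le\varepsilon/6 .$$

Predictions are defined for all questions, but each step is trained only on questions that have not been discarded. Let $\mathcal A_t$ be the set of questions not discarded before step $t$. Let $M_{t,\iota}$ be the law of $(u,z_t)$ restricted to those $x\in\mathcal A_t$ for which $\varphi_t(x,\hat z_{<t})=(\iota,u)$. For each $\iota$, proceed as follows.

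- If $\mathcal C=\emptyset$, obtain $G^1$ and $G^0$ from Lemma A.2 and its mirror image. Set $\hat z_t=1$ exactly when $u\in G^1$. Discard $x$ *visibly* if $u\in G^0\cap G^1$.
- If $\mathcal C=\{1-b\}$, obtain $G^b$, and set $\hat z_t=b$ exactly when $u\in G^b$.
- If $\mathcal C=\{0,1\}$, estimate the mass of $M_{t,\iota}$ within $\alpha/2$. Predict arbitrarily if the estimate is at most $3\alpha/2$. Otherwise, run the ordinary learner on its normalization with accuracy $\alpha$.

In all cases, also discard $x$ if $z_t\in\mathcal C$ and $\hat z_t\ne z_t$.

**Simulating the queries.** As $W_0\ne W_1$, there is a bounded function $\zeta$ with $\mathbb E_{W_b}\zeta=b$ for both $b$. For $b\in\mathcal C$, let $J_b$ count the steps $t'<t$ at which $\hat z_{t'}\ne b$ and $o_{t'}$ certifies $b$. Given $x$, its law is $\mathrm{Bin}(j_b,\rho_b)$. Here $j_b$ counts the earlier steps with $z_{t'}=b\ne\hat z_{t'}$, and $\rho_b>0$ is the $W_b$-probability of a certificate.

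For a query $F$ to $M_{t,\iota}$, consider
$$V(x)\,\Big[F(u,0)+\zeta(o_t)\big(F(u,1)-F(u,0)\big)\Big]\prod_{b\in\mathcal C}\psi_b(J_b). \tag{1}$$
Here $V(x)$ indicates that the selected index is $\iota$ and that no visible discard has occurred, and $\psi_b$ comes from Lemma A.3 with $\rho=\rho_b$. The factors are independent given $x$. Hence the expectation of (1) is within $\delta$ of $\int F\,dM_{t,\iota}$. For a fixed channel, (1) is bounded by $\mathrm{poly}(1/\delta)$, so the simulation has polynomial complexity.

**Error analysis.** Let $\mathcal B_t=\{x\in\mathcal A_t:\hat z_{<t}\ne z_{<t}\}$. We show by induction that, while all subroutines succeed,
$$\Pr(\mathcal B_t)\le6K\alpha p\,(t-1)\le p .$$
On $\mathcal A_t\setminus\mathcal B_t$ the selected index and argument are correct. Thus $M_{t,\iota}(h_\iota(u)\ne z)\le p$, as Lemma A.2 requires. If $\mathcal C=\{0,1\}$, then $\mathcal B_t$ is empty and the labels are exact.

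A question in $\mathcal B_{t+1}\setminus\mathcal B_t$ has $h_\iota(u)=z_t=b$ for an uncertified $b$, and has $u\notin G^b$. By Lemma A.2, this has probability at most $3\alpha p$ for each pair $(\iota,b)$. This proves the induction step.

Each pair $(t,\iota)$ discards mass at most $2(I+1)\alpha$. The predicted chain is therefore wrong with probability at most $2KT(I+1)\alpha+p\le\varepsilon$. The subroutines fail with total probability at most $2KTI\alpha\le\varepsilon$. All operations are efficient when the subroutines are. ∎

### A.3 Proof of Theorem 3.1: Necessity

Taking $T=K=1$ and the identity wiring shows that $\mathcal H$ is learnable. It remains to prove 1-reliability when $W$ does not certify 1. We first give a general way to extract a detector from a learner, and then construct chains to which it applies.

**Masked families.** Fix $d,q,N$. For each tuple $\theta=(\theta_c)_{c\le N}$ of $q$-instances $\theta_c=(h_c,D_0^c,D_1^c)$, let $P_\theta$ be a law of $(x,o,y)$, where $x\in\mathcal X^N$. Call the coordinates $x_c$ *cells*.

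The family is *$\delta$-masked* if $P_\theta$ can be transformed into a law $\bar P_\theta$ by moves of the following two kinds, in an order independent of $\theta$.

- *Statistical moves*, whose $L^1$ distances sum to at most $\delta$.
- *Switches*, one for each cell $c$. Everything other than $x_c$ is drawn, together with a bit $e$, from a law that does not depend on $\theta_c$. Then $x_c$ is drawn from $D_e^c$ before the switch, and from $D_0^c$ after it.

We require that under $\bar P_\theta$ the question $x\sim\bigotimes_cD_0^c$ is independent of $(o,y)$, the law of $(o,y)$ does not depend on $\theta$, and $y$ is uniform.

**Lemma A.4.** *Suppose that a family is $\delta$-masked. Suppose that an SQ learner of complexity $Q\ge2$ achieves error at most $1/4$ with probability at least $3/4$ on every $P_\theta$. If $\delta\le1/(4Q)$, there is a detector of complexity $\mathrm{poly}(Q,N)$.*

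*Proof.* Put $\tau=1/Q$. Define the *canonical run* of the learner by answering each query with its expectation under $\bar P_\theta$, rounded to the nearest point of a grid of spacing $\tau$. Each grid has an independent uniform shift, as in [18]. Append the function $\mathbf 1\{\hat y(x)=y\}$ to the list of queries, where $\hat y$ is the output.

For every $\theta$, with probability at least $3/4$, some function $f$ in this list satisfies
$$|\mathbb E_{P_\theta}f-\mathbb E_{\bar P_\theta}f|\ge\tau/2. \tag{2}$$
To see this, compare with the valid oracle for $P_\theta$ that gives the canonical answer whenever it is legal, and the exact answer otherwise. If the two runs diverge, the first differing query satisfies (2). If they agree and the learner succeeds, the appended function has expectations at least $3/4$ and exactly $1/2$, respectively.

When (2) holds, some switch changes the expectation of $f$ by at least $\tau/(4N)$. For the switch of cell $c$, this change is the gap on $\theta_c$ of
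$$F_{f,c}(u)=\mathbb E\big[e\cdot f(x\text{ with }x_c=u,\ o,\ y)\big].$$
This function is determined by $f$ and the instances other than $\theta_c$.

Now fix a finitely supported prior on $q$-instances, and suppose that the unknown instance is drawn from it. Place that instance in a uniformly random cell $c$, and draw the others independently from the prior. Each expectation under $\bar P_\theta$ is then one query to $D_0^c$. Simulate the canonical run using queries with error $\tau'=1/(16Q^3N)$, and output $F_{f,c}$ for a uniformly random $f$ in the list.

The simulation can differ from the canonical run only if an exact value in that run lies within $\tau'$ of a rounding boundary. This has probability at most $2Q^2\tau'$. Whatever legal answers are given, the output has gap at least $1/(4QN)$ with probability at least
$$\frac{3}{4(Q+1)N}-2Q^2\tau'\ge\frac1{4QN}.$$

It remains to remove the prior. Round all queries, answers and outputs to multiples of $\tau'/4$. This changes the parameters by constant factors and leaves finitely many deterministic algorithms. An opponent chooses an instance and a legal answering rule, and these choices produce only finitely many patterns of wins and losses. We have shown that every mixed strategy of the opponent can be beaten with probability at least $1/(4QN)$. The minimax theorem gives one randomized algorithm that does so on every instance. ∎

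**Parameters.** Fix an integer $k\ge5$. Let $r\ge\max\{d,q^{-2k}\}$ be an integer that is sufficiently large in terms of $k$ and $W$. Set
$$R=r^4,\qquad A=63r,\qquad B=Ak^2,\qquad L=2r^3,\qquad\beta=\frac1{9r}.$$

A *slot* consists of $k$ groups of $R$ steps, each group indexed by $\mathbb Z_R$. An empty slot is all zero. A *packet* has exactly one 1 in each group, and its *payload* is the sum of their indices in $\mathbb Z_R$. Let $O$, $U$ and $U_v$ be the laws of the record of an empty slot, a uniform packet, and a uniform packet with payload $v$, respectively.

A *block* consists of $B$ slots. For a distribution $\mu$ on subsets of $[B]$, let $\tilde\mu$ be the following law of a block's record: draw a subset from $\mu$, and then independently use $U$ on its slots and $O$ elsewhere.

The next lemma says that the noise hides payloads, and that an empty block can be imitated by a signed mixture of nonempty ones.

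**Lemma A.5.** *Suppose that $W$ does not certify 1. Then $\|U_v-U\|\le r^{-k}$ for every $v$. Moreover, there are distributions $\mu,\nu$ on nonempty subsets of $[B]$ such that*
$$\big\|(1+\beta)\tilde\mu-\beta\tilde\nu-O^{\otimes B}\big\|\le r^{-k}. \tag{3}$$

*Proof.* By assumption, $W_1$ has a density $1+g$ with respect to $W_0$. Then $\mathbb E_{W_0}g=0$. Write $\chi=\mathbb E_{W_0}g^2$. Fourier inversion shows that the density of $U_v$ with respect to $O$ is
$$\sum_{\omega\in\mathbb Z_R}e^{-2\pi\mathrm i\omega v/R}\prod_{j=1}^k\Gamma_j(\omega),\qquad \Gamma_j(\omega)=\frac1R\sum_{a\in\mathbb Z_R}e^{2\pi\mathrm i\omega a/R}\big(1+g(o_{j,a})\big).$$
The term $\omega=0$ is the density of $U$. Under $O$ the groups are independent. We have $\mathbb E|\Gamma_j(\omega)|^2=\chi/R$ for $\omega\ne0$, and $\mathbb E|\Gamma_j(0)-1|^2=\chi/R$. Therefore
$$\|U_v-U\|\le R(\chi/R)^{k/2}\le r^{-k},\qquad \kappa:=\|U-O\|\le k\sqrt{\chi/R}.$$

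Let $\pi_j$ be uniform on the $j$-subsets of $[B]$. Expanding $U=O+(U-O)$ gives
$$\tilde\pi_j=\sum_{i=0}^B\binom ji\,\Xi_i .$$
Here $\Xi_i$ is the average of the products with $U-O$ in exactly $i$ slots and $O$ in the others. Thus $\Xi_0=O^{\otimes B}$ and $\|\Xi_i\|\le\kappa^i$.

Let $\gamma_j$ be the Lagrange weights for evaluating a polynomial of degree at most $k$ at zero from the nodes $j\in\{1,A,4A,\dots,k^2A\}$. They sum to one, and
$$|\gamma_{Ai^2}|=\frac1{Ai^2-1}\prod_{l\le k,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{1}{Ai^2-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac4{Ai^2}.$$
These bounds sum to at most $7/A=\beta$. Hence $\gamma_1>0$, the negative weights have total mass at most $\beta$, and $\sum_j|\gamma_j|\le2$. Adding a common multiple of $\pi_1$ to the positive and negative parts, we can write $\sum_j\gamma_j\pi_j=(1+\beta)\mu-\beta\nu$.

Interpolation gives $\sum_j\gamma_j\binom ji=0$ for $1\le i\le k$. The left side of (3) is therefore at most $2\sum_{i>k}(B\kappa)^i$. Since $B\kappa\le63k^3\sqrt\chi/r$, this is at most $r^{-k}$ for large $r$. ∎

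**The wiring.** Number the slots $1,\dots,LB$, so that block $j$ ends with slot $jB$. Add a slot 0, which forms block 0 and consists of the answer step alone. The chain visits the slots in *decreasing* order, so $T=1+LBkR\le r^9$.

For each step $t$ and each *version* $v\in\mathbb Z_R$, there is a cell $(t,v)$ of the question, with its own rule. Thus $K=N=TR\le r^{13}$, $n=dN$ and $S\le r^{37}$.

At step $t$, the wiring finds the most recently completed nonempty slot. It lets $v$ be the sum in $\mathbb Z_R$ of the indices of that slot's ones, or $v=0$ if there is no such slot. It then applies rule $(t,v)$ to cell $(t,v)$.

**The questions.** Given $\theta$, use the rules $h_c$. We generate a question and an intended trace $z^*$ in *increasing* slot order, that is, backwards in time.

Put a uniform bit $y$ in slot 0. If $y=0$, the process is *stopped* from the outset. If $y=1$, slot 0 is *occupied* and we initialize a state $\lambda=0$. Once the process stops, all remaining slots are empty, although their cells are still drawn. For $\sigma=0,\dots,LB$:

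1. If $\sigma\ge1$ is occupied, fill it with a uniform packet whose payload is the current *pointer*. Unoccupied slots are empty.
2. Independently draw each cell $c=(t,v)$ of slot $\sigma$ from $D^c_{z_t^*}$. Call version $v$ *good* if $h_{(t,v)}(x_{(t,v)})=z_t^*$ for all $t$ in the slot. If the slot is occupied, set the pointer to its least good version, or to 0 if there is none.
3. If $\sigma=jB$ with $j<L$ and the process has not stopped, make a *decision*. Call it a *success* if version 0 of the highest-numbered occupied slot so far is good.
   - If $\lambda>2$, stop. Otherwise, on a success, stop with probability $\lambda/(1+\lambda)$, and reset $\lambda$ to 0 if not stopping.
   - If the process continues, choose the occupied slots of block $j+1$. With probability $\beta(4-\lambda)/(1+\lambda)$, draw them from $\nu$ and replace $\lambda$ by $\lambda_\nu=1-\lambda/2$. Otherwise, draw them from $\mu$ and replace $\lambda$ by $\lambda_\mu=(1+\beta)\lambda/(1-4\beta)$.

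The chain's first packet has no pointer to help it, so the process should stop only on a success. The state $\lambda$ records the stopping probability that has been postponed. The updates are chosen so that this postponement is almost invisible in the record.

**Lemma A.6.** *Let $P_\theta$ be the law of $(x,o,y)$ obtained by running the chain on these questions. This family is $r^{5-k}$-masked.*

*Proof.* **Step 1: the chain follows the intended trace.** Let $\mathrm{Bad}$ be the event that some occupied slot has no good version, or $\lambda$ ever exceeds 2, or the process never stops.

Cells with intended value 0 are always evaluated correctly. Given the past, the versions of an occupied slot are therefore good independently, each with probability at least $q^k\ge r^{-1/2}$.

After a success or a $\nu$-move, we have $\lambda\le1$ if the process continues. A $\mu$-move multiplies $\lambda$ by at most $1+6\beta$, and $(1+6\beta)^r\le e^{2/3}<2$. Thus $\lambda>2$ requires $r$ consecutive unsuccessful decisions.

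From any state, the process stops within two decisions with probability at least
$$q^k\cdot4\beta\cdot q^k\cdot\tfrac12\ge\frac2{9r^2}.$$
Indeed, a success either stops it or resets $\lambda$ to 0. A $\nu$-move then gives $\lambda=1$, and another success stops it with probability $1/2$. Consequently,
$$\Pr(\mathrm{Bad})\le(LB+1)e^{-R/\sqrt r}+Le^{-\sqrt r}+e^{-2r/9}\le r^{-k}.$$

Outside $\mathrm{Bad}$, induction in the chain's own order gives $z=z^*$. Every version of an empty slot is good. The first occupied slot uses version 0, which is good because the process stopped on a success. Each later occupied slot receives a good version as the payload of the preceding packet.

**Step 2: a reference law for the remaining record.** Define probability laws on the records of the blocks numbered above $j$. Let $Z_j=O^{\otimes B(L-j)}$, let $Y_L=Z_L$ be the law of the empty string, and set
$$Y_j=(1-4\beta)\,\tilde\mu\otimes Y_{j+1}+2\beta\,\tilde\nu\otimes(Z_{j+1}+Y_{j+1}),\qquad F_j(\lambda)=\frac{\lambda Z_j+Y_j}{1+\lambda}.$$
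For $0\le\lambda\le2$, the updates of $\lambda$ give
$$\beta(4-\lambda)\,F_{j+1}(\lambda_\nu)=(2\beta-\beta\lambda)Z_{j+1}+2\beta Y_{j+1},$$
$$\big(1+\lambda-\beta(4-\lambda)\big)F_{j+1}(\lambda_\mu)=(1+\beta)\lambda Z_{j+1}+(1-4\beta)Y_{j+1}.$$
Hence the mixture of $\tilde\nu\otimes F_{j+1}(\lambda_\nu)$ and $\tilde\mu\otimes F_{j+1}(\lambda_\mu)$, with the probabilities of the two moves, equals
$$\frac{Y_j+\lambda\big[(1+\beta)\tilde\mu-\beta\tilde\nu\big]\otimes Z_{j+1}}{1+\lambda}. \tag{4}$$
By (3), this is within $r^{-k}$ of $F_j(\lambda)$. At $\lambda=0$ it equals $Y_j$.

For a slot $\sigma$ in block $j$, define a law $\Lambda_\sigma$ on the records of the slots above $\sigma$, using the state of the process *before the cells of slot $\sigma$ are drawn*. If the process has stopped, use $O$ in every slot. Otherwise, independently use $U$ or $O$ in each remaining slot of block $j$, according to occupancy, and use $F_j(\lambda)$ for the higher blocks.

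Condition on the process up to and including the cells of slot $\sigma-1$, and suppose that it has stopped or has $\lambda\le2$. Continue until the content of slot $\sigma$ is fixed. Record that slot through $W$, and draw the remaining record from $\Lambda_\sigma$. We claim that
$$\text{the resulting law is within }2r^{-k}\text{ of }\Lambda_{\sigma-1}. \tag{5}$$

This is exact if the process has already stopped. Otherwise, replacing $U_v$ by $U$ in slot $\sigma$ costs at most $r^{-k}$, since $\Lambda_\sigma$ does not depend on which packet fills that slot. This proves (5) unless a decision intervenes, that is, unless $\sigma-1=jB$. In that case $\Lambda_{\sigma-1}=F_j(\lambda)$. After an unsuccessful decision we obtain (4). After a success we obtain $Z_j$ with probability $\lambda/(1+\lambda)$ and $Y_j$ otherwise, which is exactly $F_j(\lambda)$. This proves (5).

**Step 3: the masking moves.** Define $P^\sigma$ as follows. Run the process through the cells of slot $\sigma$, and record the intended contents of slots $0,\dots,\sigma$ through $W$. Draw the remaining record from $\Lambda_\sigma$, and draw every remaining cell $c$ independently from $D_0^c$. Define $\bar P^\sigma$ in the same way, but also draw the cells of slot $\sigma$ from their distributions $D_0^c$.

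Step 1 gives $\|P_\theta-P^{LB}\|\le2r^{-k}$. In $P^\sigma$, the cells of slot $\sigma$ influence nothing else. We can therefore pass from $P^\sigma$ to $\bar P^\sigma$ by one switch per cell. By (5), for $\sigma\ge1$,
$$\|\bar P^\sigma-P^{\sigma-1}\|\le2r^{-k}+2\Pr(\mathrm{Bad})\le4r^{-k}.$$
The final law $\bar P^0$ has the properties required of $\bar P_\theta$. The statistical moves total at most $4(LB+1)r^{-k}\le r^{5-k}$. ∎

**Completing the proof.** Suppose that $(\mathcal H,W)$ has a learner of complexity $O(S^C)$ at $\varepsilon=1/4$, for an integer $C\ge1$. Take $k=37C+7$. For large $r$, its complexity on our chains is at most $Q=r^{37C+1}$, and the family is masked with
$$\delta=\frac1{rQ}\le\frac1{4Q}.$$
Since $k$ is a constant, we may take $r=\mathrm{poly}(d,1/q)$. Lemma A.4 gives detectors of polynomial complexity, and Lemma A.1 shows that $\mathcal H$ is 1-reliable. ∎

### A.4 Proof of Theorem 3.2

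Flips certify neither value, so Theorem 3.1 gives (a)$\Leftrightarrow$(c).

When $\mathcal C=\emptyset$, the learner of Appendix A.2 only needs expectations of functions of $(x,z_t)$. This gives (c)$\Rightarrow$(b). Such expectations can be obtained from flipped records using $\zeta$, as in (1), which gives (b)$\Rightarrow$(a).

For (c)$\Rightarrow$(d), consider $y=\bigvee_ih_i(u_i)$. As in Lemma A.1, a constant suffices if one label is rare. Otherwise, for each $i$, run the covering algorithm with $\alpha=\varepsilon/(2N)$ on the laws of $u_i$ given $y=0$ and given $y=1$. Its promise holds because $h_i(u_i)=1$ implies $y=1$. Predict 1 if some $u_i$ belongs to its covering set. Each kind of error has probability at most $N\alpha$. ANDs are symmetric.

For (d)$\Rightarrow$(c), take $N$ $q$-instances, draw a uniform bit $e$, and draw $x_c\sim D_e^c$ independently. Set $o=y=\bigvee_ch_c(x_c)$. Replacing $o$ and $y$ by $e$ is a statistical move of size at most $(1-q)^N$, after which the cells can be switched one at a time. The OR learner has complexity $Q=\mathrm{poly}(d,N)$, so some $N=\mathrm{poly}(d,1/q)$ makes $(1-q)^N\le1/(4Q)$. Lemmas A.4 and A.1 give 1-reliability. ANDs give 0-reliability in the same way. ∎

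### A.5 Proof of Proposition 3.1

**Intervals.** A rule and its complement are both unions of at most $d+1$ intervals. Each is therefore a union of at most $2d(d+1)$ sets specified by a binary prefix. In a $q$-instance, one such set has $D_0$-mass zero and $D_1$-mass at least $q/(2d(d+1))$. We can find a polynomial-size list containing all prefixes of this mass by extending prefixes one bit at a time and dropping those of small estimated mass. The indicator of a random member gives an efficient detector. The class is thus efficiently reliable on both sides.

**Conjunctions.** Suppose that a conjunction is always true under one distribution and false with probability at least $q$ under another. Then some coordinate has gap at least $q/d$. The class is therefore efficiently 0-reliable.

To show that it is not 1-reliable, we use the Fourier argument of [19]. For $J\subseteq[d]$ of odd size $\ell$, let $D_b$ be uniform on the strings whose parity on $J$ is $b$. Together with the conjunction on $J$, this is a $2^{1-\ell}$-instance, and
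$$\mathbb E_{D_b}F=\hat F(\emptyset)+(-1)^b\hat F(J).$$
Fix the random seed of a detector of complexity $Q$, and answer every query $F$ with $\hat F(\emptyset)$. By Parseval's identity, each query and the output have at most $4Q^2$ Fourier coefficients of magnitude at least $1/(2Q)$. For every $J$ outside these at most $8Q^3$ sets, the answers are legal and the detector fails. Averaging over $J$ and the seed gives $8Q^4\ge\binom d\ell$. Since $\ell$ can be any odd constant, no bound $Q=\mathrm{poly}(d,2^\ell)$ is possible.

**Halfspaces.** Halfspaces on $\{0,1\}^d$ are efficiently SQ learnable under every distribution [20, 21]. They include all conjunctions and their complements, so they are reliable on neither side.

Theorem 3.1 now gives all three rows. ∎

### A.6 Proof of Theorem 3.3

Use the chains of Appendix A.3, whose wiring has circuits of size polynomial in $S$. Choose $k$ as at the end of that section, with $Q=\mathrm{poly}(d,1/q)$ now bounding the learner's circuit size. The learner reads $m\le Q$ demonstrations, and $(m+1)\delta\le1/8$ for large $r$.

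Fix a finitely supported prior on $q$-instances, and draw the $\theta_c$ independently from it. Apply the masking moves to all $m$ demonstrations and to the test example. The success probability falls from at least $3/4$ to $1/2$. Hence switching some cell $c$ in some single example lowers it by at least
$$\gamma=\frac1{8N(m+1)}.$$

By averaging, we can fix the other instances and all data except the $m+1$ copies of cell $c$, while preserving this difference. These choices are independent of $\theta_c$. We obtain a polynomial-size circuit that takes $m$ samples from each of $D_0,D_1$ and one further point $u$. On average over the prior, its acceptance probability is at least $\gamma$ higher for $u\sim D_1$ than for $u\sim D_0$.

Consider the $q$-instances in which both distributions are uniform on lists of $M$ points. There are at most $2^{2Md}$ such pairs of distributions. By minimax, some distribution over circuits achieves difference $\gamma$ on all of them. By Hoeffding's inequality and a union bound, a uniform choice among $O(Md/\gamma^2)$ fixed circuits achieves $\gamma/2$, as in [22].

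For a sufficiently large $M=\mathrm{poly}(m,1/\gamma,1/q)$, this mixture achieves difference $\gamma/4$ on every $2q$-instance. Indeed, lists sampled from such an instance form a $q$-instance except with probability $e^{-2q^2M}$. Sampling from these lists can be coupled with sampling from the original distributions unless an index repeats, which has probability $O(m^2/M)$.

Finally, let $y=\bigvee_{i\le N'}h_i(u_i)$ under any distribution, and take $q=1/(2N')$. If $|\Pr(y=1)-1/2|>\gamma/32$, a constant predicts $y$ with advantage $\Omega(\gamma)$. Otherwise, for some $i$, the rule $h_i$ and the laws of $u_i$ given $y=0$ and given $y=1$ form a $2q$-instance. The mixture then predicts $y$ with expected advantage $\Omega(\gamma)$.

Trying every $i$, repeating, and validating on fresh examples gives a weak learner under every distribution. A distribution-free learner with inverse-polynomial advantage can be boosted to a PAC learner with polynomial overhead [23]. For conjunctions, taking $u_1=\dots=u_{N'}$ gives DNF formulas. ∎
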